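\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\own}{own}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{Joint Index Coding of Unrelated Problems With Multiple Senders and in a Cellular Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much can be saved by jointly encoding zero-error unicast index coding problems that share $k$ senders and nothing else. The gain is the sum of their optimal broadcast rates divided by the optimal rate of their disjoint union. For a single sender it is known to be one. For a cellular network, where both storage and coverage are restricted, it is proved that the worst-case gain lies between $k-1-O(k^{-1/2})$ and $k$, with nonlinear codes allowed. For perfect side information graphs it is $k-1+o(1)$. In addition, for every $L$ there are $L$ unrelated problems on $2L$ senders that together cost exactly as much as each costs alone. When every receiver hears all senders, the worst-case gain for linear codes is shown to be $\Theta(k/\log k)$. It is $\Theta(k^{1-1/w})$ if, moreover, each message is stored at most $w$ times, for fixed $w\ge2$. Finally, linear codes give no gain with two senders, whereas three senders suffice for a gain.
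\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} index coding, which goes back to Birk and Kol \cite{BK}, a sender shortens a broadcast by exploiting messages that its receivers already have. The best scalar linear codelength is the minimum rank of a fitting matrix \cite{BBJK}.

Ong, Ho, and Lim \cite{OHL} distributed the messages among several senders, and bounds for this setting were developed in \cite{LOJ,LSAK,TOJL}. Kim and No \cite{KN} gave a fitting matrix for multiple senders and proved that a scalar linear code saves a transmission exactly when there is a message-connected $0$-cycle. They also introduced the cellular network, in which a receiver hears only some of the senders, and analyzed it for two senders.

A basic step in solving an instance is to break it into parts. With one sender, the optimal broadcast rate is additive over disjoint unions \cite[Lemma 2.16]{BKL}, although the codelength for one-bit messages is not \cite{AHLSW}. With two senders, additivity is known under certain conditions when the parts are determined by who stores a message \cite{TOJL} or by whom a receiver hears \cite[Proposition 6]{KN}. However, a message-connected $0$-cycle of \cite{KN} need not be connected in the side information graph. This leads to our question: \emph{how much can problems help each other if no receiver of one problem wants or knows any message of another?}

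Consider two problems with binary messages $x_1,\dots,x_4$ and $y_1,\dots,y_4$. Each receiver knows the other three messages of its own problem. For $s=1,\dots,4$, sender $s$ stores exactly the messages appearing in $c_s$, where
\begin{align*}
c_1&=x_1+x_4+y_1+y_3, & c_2&=x_2+x_3+y_2+y_4,\\
c_3&=x_2+x_3+y_1+y_3, & c_4&=x_1+x_4+y_2+y_4.
\end{align*}
The receivers of $x_1,x_3$ hear senders $1,3$, and those of $x_2,x_4$ hear senders $2,4$. The receivers of $y_1,y_4$ hear senders $1,4$, and those of $y_2,y_3$ hear senders $2,3$. Only sender $s$ can deliver $x_s$ or $y_s$, so each problem alone needs four transmissions. Yet $c_1,\dots,c_4$ solve both problems, because $c_1+c_3=c_2+c_4=\sum_s x_s$ and $c_1+c_4=c_2+c_3=\sum_s y_s$.

In this paper, we determine how large this gain can be with $k$ senders. The main result is that in a cellular network the worst-case gain is at least $k-1-O(k^{-1/2})$ and at most $k$ (Theorems \ref{th:main} and \ref{th:upper}). The joint code is explicit, scalar, and linear over any finite field, while no code of any kind improves on uncoded transmission for any one of the problems. For perfect side information graphs, which include those of the construction, the upper bound improves to $k-1+1/k$. For linear codes, such a gain requires both restrictions of the cellular model. If coverage or storage is unrestricted, every joint linear code can be separated at the cost of a factor $(1+o(1))k/\ln k$, whatever the side information, and this order is tight (Theorem \ref{th:separate}, Corollary \ref{cor:order}, and Remark \ref{rmk:dual}).

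We are not aware of an earlier example in which the multi-sender broadcast rate fails to be additive over disjoint unions. In a different model, entanglement-assisted linear computation, strict subadditivity was shown by Meng and Ramamoorthy \cite{MR}. Several of our tools have known sources. Theorem \ref{th:separate} combines random restriction, as in Katz and Trevisan \cite{KT}, with a count in the style of Clarkson and Shor \cite{CS}. Its tightness is shown with a private information retrieval (PIR) array code \cite{FVY,BE} based on the cancellation used in coded caching \cite{MN,MKR}. That code serves only as a tool, and we prove what we need about it. The cellular construction was suggested by the freedom to choose representatives of logical operators in CSS codes \cite{CSS}.

The rest of the paper has four sections. Section \ref{sec:prelim} defines the model. Section \ref{sec:multi} treats receivers that hear all senders, and Section \ref{sec:cell} treats the cellular network. Section \ref{sec:concl} states what remains open.

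\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We fix a finite field $\F$ and write $Z[n]=\{1,\dots,n\}$. The standard bilinear form is $\langle\cdot,\cdot\rangle$, and $e_j$ is the standard basis vector of a coordinate $j$. A $p$-random subset contains each element independently with probability $p$. No implied constant depends on $q$ or on the instance.

\subsection{Problem Formulation}
We use the cellular model of \cite{KN} with any number $k\ge2$ of senders. An instance $\I$ has sender set $Z[k]$, messages $x_1,\dots,x_n$, and $n$ receivers. Receiver $i$ wants $x_i$ and knows $x_j$ for $j\in\mathcal X_i\subseteq Z[n]\setminus\{i\}$. These sets form the side information graph $\mathcal G$. Put $\mathcal Y_i=Z[n]\setminus(\mathcal X_i\cup\{i\})$. An instance is a \emph{clique} if every $\mathcal Y_i$ is empty.

Let $A_i$ be the set of senders that store $x_i$, and let $B_i$ be the set of senders that receiver $i$ hears. We assume $A_i\cap B_i\ne\emptyset$, since otherwise no code exists. The instance has \emph{full coverage} if $B_i=Z[k]$ for all $i$.

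\begin{definition}
In a code of block length $t$, the messages belong to $\F^t$, and sender $s$ transmits $N_s$ symbols of $\F$ that are a function of the messages it stores. Each receiver must always recover its message from its side information and the sub-codewords it hears. The codelength is $N=\sum_sN_s$. We denote the infimum of $N/t$ over all codes by $\beta(\I)$, and over $\F$-linear codes by $\lambda(\I)$. A code is scalar if $t=1$.
\end{definition}

\begin{definition}
Let $\I_1,\dots,\I_L$ be instances on the same senders with disjoint sets of messages and receivers. Their disjoint union $\I$ contains all these messages and receivers, with $\mathcal X_i,A_i,B_i$ unchanged. We call $\I_1,\dots,\I_L$ its components. Its \emph{gain} and \emph{linear gain} are
\[
\gamma=\frac{\sum_l\beta(\I_l)}{\beta(\I)},\qquad
\gamma_{\rm lin}=\frac{\sum_l\lambda(\I_l)}{\lambda(\I)}.
\]
The worst-case gain of a class of disjoint unions is the supremum over that class.
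\end{definition}

Both gains are at least one. In our constructions, the rate of each component follows from a cut-set bound.

\begin{lemma}\label{lem:cut}
If the $n$ sets $A_i\cap B_i$ of an instance $\I$ are pairwise disjoint, then $\beta(\I)=\lambda(\I)=n$.
\end{lemma}
\begin{IEEEproof}
Fix all messages except $x_i$. Among the observations of receiver $i$, only the sub-codewords from $A_i\cap B_i$ can vary. Hence $\sum_{s\in A_i\cap B_i}N_s\ge t$. Summing over $i$ gives $N\ge nt$, which uncoded transmission attains.
\end{IEEEproof}

\begin{example}\label{ex:three}
Let $k=3$ with full coverage. Take two cliques $\{1,2\}$ and $\{3,4\}$, with $A_1=\{1,2\}$, $A_2=\{3\}$, $A_3=\{2,3\}$, and $A_4=\{1\}$. Each has rate $2$ by Lemma \ref{lem:cut}. Their union is a message-connected $0$-cycle, and the spanning tree code of \cite[Theorem 4]{KN} is $(x_1+x_4,\ x_1+x_3,\ x_2+x_3)$. It reveals all messages to anyone who knows one of them. Thus both gains are at least $4/3$.
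\end{example}

We next fix notation for linear codes. Write $T=\F^N=\bigoplus_sT_s$, where $T_s$ consists of the coordinates of sender $s$, and put $T_S=\bigoplus_{s\in S}T_s$. The codeword is $\sum_jG_jx_j$ for linear maps $G_j:\F^t\to T_{A_j}$. A linear function determined by other linear functions is a linear combination of them. Hence decoding is possible if and only if there are linear maps $D_i:T\to\F^t$, vanishing on $T_s$ for $s\notin B_i$, such that
\begin{equation}\label{eq:dec}
D_iG_i=\mathrm{Id},\qquad D_iG_j=0\quad(j\in\mathcal Y_i).
\end{equation}
Let $D=(D_1,\dots,D_n):T\to(\F^t)^n$, let $F_j=DG_j$, and let $\pi_i$ be the projection of $(\F^t)^n$ onto its $i$th factor. The maps $F_j$ form a block fitting matrix. For a disjoint union, put
\begin{equation}\label{eq:El}
E_l=\sum_{j\in\I_l}\im F_j .
\end{equation}
By \eqref{eq:dec}, $\pi_i$ vanishes on $E_l$ unless $i\in\I_l$. In particular, the sum of the spaces $E_l$ is direct.

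\section{Joint Encoding With Full Coverage}\label{sec:multi}

In this section, every receiver hears all senders. We first separate an arbitrary joint linear code and then show that the loss has the right order. Codes will be specified as follows.

\begin{lemma}\label{lem:sub}
Consider an instance with full coverage and a vector space $E$. Let $F_j:\F^t\to E$ and $\pi_i:E\to\F^t$ be linear maps with $\pi_iF_i=\mathrm{Id}$ and $\pi_iF_j=0$ for $j\in\mathcal Y_i$. If subspaces $W_1,\dots,W_k\subseteq E$ satisfy $\im F_j\subseteq\sum_{s\in A_j}W_s$ for all $j$, there is a linear code of block length $t$ and codelength $\sum_s\dim W_s$.
\end{lemma}
\begin{IEEEproof}
Write $F_j=\sum_{s\in A_j}F_{j,s}$ with $\im F_{j,s}\subseteq W_s$. Sender $s$ transmits $\sum_{j:s\in A_j}F_{j,s}x_j\in W_s$. Receiver $i$ adds these vectors, applies $\pi_i$, and subtracts the terms it knows.
\end{IEEEproof}

\subsection{Separating a Joint Linear Code}

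Consider a finite indexed family of vectors $v$, each with a nonempty label $A(v)\subseteq Z[k]$. For $S\subseteq Z[k]$, let $E(S)$ be the span of the vectors with $A(v)\subseteq S$. The next lemma bounds what the senders need in addition to $E(S)$ when $S$ is random.

\begin{lemma}\label{lem:sample}
Assume that all labels have size at most $w$, and let $0<p<1$. For every $S\subseteq Z[k]$ there are subspaces $W_1(S),\dots,W_k(S)$ such that
\begin{equation}\label{eq:cover}
v\in E(S)+\sum_{s\in A(v)}W_s(S)\quad\text{for all }v,
\end{equation}
and, for $p$-random $S$,
\[
\Ex\sum_s\dim W_s(S)\le p^{-w}\,\Ex\dim E(S).
\]
\end{lemma}
\begin{IEEEproof}
For each nonempty $J$ disjoint from $S$, choose a complement $H(S,J)$ of $\sum_{s\in J}E((S\cup J)\setminus\{s\})$ in $E(S\cup J)$. Induction on $|J|$ gives
\[
E(S\cup J)=E(S)+\sum_{\emptyset\ne J'\subseteq J}H(S,J').
\]
Let $W_s(S)$ be the sum of the spaces $H(S,J)$ with $\min J=s$. Taking $J=A(v)\setminus S$ proves \eqref{eq:cover}.

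For each $U\subseteq Z[k]$, choose a basis $\mathcal B_U$ of $E(U)$ among the members of the family with labels inside $U$. Let $\emptyset\ne J\subseteq U$. If $v\in\mathcal B_U$ and $J\not\subseteq A(v)$, then $v\in E(U\setminus\{s\})$ for some $s\in J$. Therefore
\[
\dim H(U\setminus J,J)\le|\{v\in\mathcal B_U:J\subseteq A(v)\}|.
\]
Also, $\Pr[S=U\setminus J]=\Pr[S=U]\,((1-p)/p)^{|J|}$. Summing over $U=S\cup J$ gives
\begin{align*}
\Ex\sum_s\dim W_s(S)
&\le\sum_U\Pr[S=U]\sum_{v\in\mathcal B_U}\ \sum_{J\subseteq A(v)}\Big(\frac{1-p}{p}\Big)^{|J|}\\
&=\sum_U\Pr[S=U]\sum_{v\in\mathcal B_U}p^{-|A(v)|}
\le p^{-w}\,\Ex\dim E(S).
\end{align*}
\end{IEEEproof}

\begin{theorem}\label{th:separate}
Every disjoint union with $k$ senders and full coverage satisfies the following.
\begin{enumerate}
\item If $|A_i|\le w$ for all $i$, then $\gamma_{\rm lin}\le2k^{1-1/w}$.
\item If $m=\lceil\ln^2k\rceil$ satisfies $m^2<k$, then
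\[
\gamma_{\rm lin}\le\frac{k}{\ln(k/m^2)}+\frac{2k}{m}=(1+o(1))\frac{k}{\ln k}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix a linear code for the union, with block length $t$ and codelength $N$. For component $l$, consider the columns of the maps $F_j$, $j\in\I_l$, and label each column of $F_j$ by $A_j$. Let $E_l(S)$ be the corresponding spans. If $A_j\subseteq S$, then $\im F_j\subseteq D(T_S)$. Since the spaces \eqref{eq:El} are independent, $\sum_l\dim E_l(S)\le\sum_{s\in S}N_s$. Thus, for $p$-random $S$,
\begin{equation}\label{eq:budget}
\Ex\sum_l\dim E_l(S)\le pN.
\end{equation}

For 1), apply Lemma \ref{lem:sample} to each component and give sender $s$ the space $E_l(S)+W_s(S)$. Lemma \ref{lem:sub} yields separate codes of block length $t$, whose expected total codelength is at most $(k+p^{-w})pN$. Take $p=k^{-1/w}$ and an outcome that is no worse than the expectation.

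For 2), put $\eta=m^2/k$. Choose independent uniform $\theta_s\in[0,1]$ and define
\[
S_0=\emptyset,\qquad S_w=\{s:\theta_s\le\eta^{1/w}\}\quad(w\in Z[m]),\qquad S_{m+1}=Z[k].
\]
These sets increase with $w$. For each $l$ and each $w\in Z[m]$, apply Lemma \ref{lem:sample} with the set $S_w$ to the columns whose labels have size exactly $w$. Their span within $S_w$ is contained in $E_l(S_w)$. By \eqref{eq:budget}, all the resulting spaces together have expected total dimension at most $mN/\eta=kN/m$.

To apply Lemma \ref{lem:sub}, it now suffices to enlarge the spaces so that, for each $w\le m+1$, the spaces of any $w$ senders together contain $E_l(S_w)$. Indeed, labels of size at most $m$ are then covered by \eqref{eq:cover}, and larger labels are covered because $E_l(S_{m+1})=E_l$.

We do this at a larger block length. Let $r=k(m+1)!$ and tensor all maps and spaces with $\F^r$. For each $w\le m+1$, the space $\F^r$ has $k$ subspaces $R_{w,1},\dots,R_{w,k}$ of dimension $r/w$, any $w$ of which span it. To see this, identify $\F^r$ with $\mathbb K^w$, where $|\mathbb K|=q^{r/w}\ge k$, and take the $\mathbb K$-spans of $k$ Vandermonde vectors. Choose a complement $P_{l,w}$ of $E_l(S_{w-1})$ in $E_l(S_w)$, and give $P_{l,w}\otimes R_{w,s}$ to sender $s$. The spaces of any $w$ senders then contain $(P_{l,1}+\dots+P_{l,w})\otimes\F^r=E_l(S_w)\otimes\F^r$, as required.

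Put $f_w=\Ex\sum_l\dim E_l(S_w)$. Then $f_0=0$, $f_{m+1}\le N$, and $f_w\le\eta^{1/w}N$ for $w\in Z[m]$. The expected additional dimension, divided by $r$, is at most
\begin{align*}
\sum_{w=1}^{m+1}\frac kw(f_w-f_{w-1})
&=k\sum_{w=1}^{m}\Big(\frac1w-\frac1{w+1}\Big)f_w+\frac{kf_{m+1}}{m+1}\\
&\le kN\int_0^1\eta^x\,dx+\frac{kN}{m}
\le\frac{kN}{\ln(1/\eta)}+\frac{kN}{m}.
\end{align*}
Here we used $\eta^{1/w}\le\eta^x$ for $x\le1/w$. Adding the earlier cost $kN/m$ and choosing an outcome no worse than the expectation proves 2).
\end{IEEEproof}

\subsection{Tightness of the Order}

The spaces in the next proof form a PIR array code: each basis vector lies in the span of each of many disjoint sets of senders.

\begin{lemma}\label{lem:array}
Let $\nu,Q\ge2$ and $1\le\delta\le u$ be integers, and let $\mathcal C\subseteq Z[Q]^u$ be a nonempty code with minimum Hamming distance at least $\delta$. There is a disjoint union of cliques with full coverage and $(u+1)\nu$ senders, in which each message is stored $u+1$ times and
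\[
\gamma,\ \gamma_{\rm lin}\ \ge\ \frac{\nu}{u(Q-1)/\delta+\nu/|\mathcal C|}.
\]
\end{lemma}
\begin{IEEEproof}
The senders are the pairs $(j,z)$ with $0\le j\le u$ and $z\in\mathbb Z_\nu$. A \emph{point} is a vector $a\in\mathbb Z_\nu^{1+uQ}$, with coordinates $a_0$ and $a_{j,b}$ for $j\in Z[u]$, $b\in Z[Q]$. For $c\in\mathcal C$, let $\rho_c$ have entry $1$ at the coordinates $0,(1,c_1),\dots,(u,c_u)$ and entry $0$ elsewhere. A \emph{line of direction $c$} is a coset of the subgroup generated by $\rho_c$. There are $|\mathcal C|\nu^{uQ}$ lines, each with $\nu$ points. On a line of direction $c$, the coordinates $a_{j,b}$ with $b\ne c_j$ are constant.

Take a finite extension $\mathbb K$ of $\F$ with $|\mathbb K|\ge uQ$, and Vandermonde vectors $v_{j,b}\in\mathbb K^\delta$, any $\delta$ of which form a basis. Let $E=\bigoplus_\ell V_\ell$, where $\ell$ ranges over the lines and $V_\ell$ is a copy of $\mathbb K^\delta$ with embedding $\iota_\ell:\mathbb K^\delta\to E$. Define the following spaces.
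\begin{enumerate}
\item $W_{(0,z)}$ is the sum of the spaces $\im(\sum_{\ell\ni a}\iota_\ell)$ over the points $a$ with $a_0=z$.
\item For $j\ge1$, $W_{(j,z)}$ is the $\mathbb K$-span of the vectors $\iota_\ell(v_{j,b})$ such that the direction $c$ of $\ell$ has $c_j\ne b$ and $a_{j,b}=z$ on $\ell$.
\end{enumerate}
For a line $\ell$ of direction $c$ and $a\in\ell$, put
\[
A(\ell,a)=\{(0,a_0)\}\cup\{(j,a_{j,c_j}):j\in Z[u]\}.
\]
For fixed $\ell$, these $\nu$ sets are pairwise disjoint.

We claim that $W=\sum_{s\in A(\ell,a)}W_s$ contains $V_\ell$. Let $\ell'\ne\ell$ be a line through $a$, of direction $c'$. For each $j$ with $c_j\ne c'_j$, the vector $\iota_{\ell'}(v_{j,c_j})$ belongs to $W_{(j,a_{j,c_j})}$. There are at least $\delta$ such $j$, so $V_{\ell'}\subseteq W$. Since $W$ also contains $\im(\sum_{\ell'\ni a}\iota_{\ell'})$, the claim follows by subtraction.

Choose an $\F$-basis of each $V_\ell$. For each basis vector $e\in V_\ell$, create a clique with receivers $(e,a)$, $a\in\ell$, and store message $(e,a)$ at $A(\ell,a)$. There are $\dim_{\F}E$ cliques, each of rate $\nu$ by Lemma \ref{lem:cut}. Apply Lemma \ref{lem:sub} to their union, with $F_{(e,a)}x=xe$ and with $\pi_{(e,a)}$ the coefficient of $e$. The codelength per clique is
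\[
\frac{\sum_s\dim W_s}{\dim E}\le
\frac{u(Q-1)|\mathcal C|\nu^{uQ}+\delta\nu^{1+uQ}}{\delta|\mathcal C|\nu^{uQ}}
=\frac{u(Q-1)}{\delta}+\frac{\nu}{|\mathcal C|}.
\]
\end{IEEEproof}

\begin{cor}\label{cor:order}
With $k$ senders and full coverage, the worst-case linear gain is $\Theta(k/\log k)$. If each message is stored at most $w$ times, where $w\ge2$ is fixed, it is $\Theta(k^{1-1/w})$.
\end{cor}
\begin{IEEEproof}
The upper bounds are Theorem \ref{th:separate}. For the lower bounds, let $k$ be large and use Lemma \ref{lem:array} with $\nu=\lfloor k/(u+1)\rfloor$, leaving any other senders idle.

First take $Q=2$, $u=\lceil8\ln k\rceil$, and $\delta=\lceil u/4\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\delta-1$ contains at most a fraction $\exp(-u/8)\le1/k$ of all words. A greedy choice therefore gives $|\mathcal C|\ge k$, and the gain is at least $\nu/5$.

Next take $u=w-1$, $Q=\lceil\nu^{1/w}\rceil$, $\mathcal C=Z[Q]^u$, and $\delta=1$. The denominator in Lemma \ref{lem:array} is at most $w\nu^{1/w}$, so the gain is at least $\nu^{1-1/w}/w$.
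\end{IEEEproof}

\begin{remark}\label{rmk:dual}
Transposing \eqref{eq:dec} exchanges $A_i$ with $B_i$, reverses the edges of $\mathcal G$, and preserves the codelength. This is the usual reversibility of linear codes; see, e.g., \cite{Riis}. Hence Theorem \ref{th:separate} and Corollary \ref{cor:order} also hold when every sender stores all messages and coverage is arbitrary, with $|B_i|$ in place of $|A_i|$.
\end{remark}

\section{Joint Encoding in a Cellular Network}\label{sec:cell}

We now restrict both storage and coverage. We first show that linear codes still gain nothing with two senders, so Example \ref{ex:three} uses the fewest senders possible for a linear gain. We then show that $k$ senders can gain a factor of almost $k-1$.

\subsection{Two Sender Case}

The proof uses a dimension count related to \cite[Theorem 5]{KN}.

\begin{proposition}\label{prop:two}
For $k=2$ and every block length, the optimal linear codelength of a disjoint union is the sum of those of its components. In particular, $\gamma_{\rm lin}=1$.
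\end{proposition}
\begin{IEEEproof}
Separate codes can be concatenated, so it suffices to split a given linear code for the union. Put $C=\sum_j\im G_j$ and $E=D(C)=\bigoplus_lE_l$. For $s\in Z[2]$, define
\[
U_s=\sum_{j:A_j=\{s\}}\im F_j,\qquad K_s=E\cap\bigcap_{i:B_i=\{s\}}\ker\pi_i .
\]
If $B_i=\{1\}$, then $D_i$ vanishes on $T_2$. Hence $U_2\subseteq D(C\cap T_2)\subseteq K_1$, and likewise $U_1\subseteq D(C\cap T_1)\subseteq K_2$. We claim that
\begin{equation}\label{eq:two}
N\ge\dim E+\dim(U_1\cap U_2)+\codim_E(K_1+K_2).
\end{equation}
Choose subspaces of $C\cap T_1$ and $C\cap T_2$ that $D$ maps bijectively onto $U_1$ and $U_2$. On their direct sum, $D$ has a kernel of dimension $\dim(U_1\cap U_2)$. Thus $\dim C\ge\dim E+\dim(U_1\cap U_2)$. Moreover, $\dim(C\cap T_s)\ge\dim C-N_{3-s}$, so
\[
\codim_E(K_1+K_2)\le\dim C-\dim(C\cap T_1)-\dim(C\cap T_2)\le N-\dim C.
\]
Adding the two bounds proves \eqref{eq:two}.

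Each of $U_1,U_2,K_1,K_2$ is the direct sum of its intersections with the spaces $E_l$. We use the standard fact that two chains of subspaces admit a basis such that every member of either chain is spanned by a subset of it. Apply this in each $E_l$ to the chains induced by $U_1\subseteq K_2$ and $U_2\subseteq K_1$. For a basis vector $e\in E_l$, let $z_e$ be the coefficient of $e$ in $\sum_jF_jx_j$. It depends only on messages of $\I_l$. Receiver $i$ can decode once it has every $z_e$ with $\pi_i(e)\ne0$, and these belong to its own component.

Say that $e$ is \emph{tied to $s$} if $e\in U_s$ or $e\notin K_s$. If $e$ is not tied to $s$, the other sender can compute $z_e$ and is heard by all receivers needing it. One transmission then suffices. If $e$ is tied to both senders, the inclusions $U_1\subseteq K_2$ and $U_2\subseteq K_1$ leave two cases.
\begin{enumerate}
\item $e\in U_1\cap U_2$. Then $e\in K_1\cap K_2$, so only receivers hearing both senders need $z_e$. The senders transmit two summands of $z_e$.
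\item $e\notin K_1\cup K_2$. Then $e\notin U_1\cup U_2$, so both senders can compute $z_e$. Both transmit it.
\end{enumerate}
These cases occur $\dim(U_1\cap U_2)$ and $\codim_E(K_1+K_2)$ times. By \eqref{eq:two}, the separate codes have total codelength at most $N$.
\end{IEEEproof}

\subsection{Encoding Procedure}

We look for cliques in which each of the $k$ senders is indispensable to one receiver. Suppose that every coordinate of $\F^N$ is owned by a sender. For $v\in\F^N$, let $\own(v)$ be the set of owners of its nonzero coordinates.

\begin{definition}\label{def:system}
Let $\Gamma\subseteq Z[k]$. An \emph{$(L,N,\Gamma)$-system} consists of an assignment of owners to $N$ coordinates and of vectors $g_{l,s},d_{l,s}\in\F^N$, for $l\in Z[L]$ and $s\in Z[k]$, such that:
\begin{enumerate}
\item For all $s,s'$, $\langle g_{l,s},d_{l',s'}\rangle$ is $1$ if $l=l'$ and $0$ otherwise.
\item $\own(g_{l,s})\cap\own(d_{l,s})\subseteq\{s\}$.
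\item $\own(g_{l,s})\cup\own(d_{l,s})\subseteq\Gamma\cup\{s\}$.
\end{enumerate}
\end{definition}

Condition 3) keeps the senders outside $\Gamma$ available for enlarging the system.

\begin{lemma}\label{lem:system}
An $(L,N,\Gamma)$-system gives $L$ cliques, each with $k$ receivers and $\beta=\lambda=k$, whose disjoint union has a scalar linear code of codelength $N$.
\end{lemma}
\begin{IEEEproof}
Clique $l$ has receivers $(l,s)$, $s\in Z[k]$, with $A_{(l,s)}=\own(g_{l,s})$ and $B_{(l,s)}=\own(d_{l,s})$. By 1) and 2), $A_{(l,s)}\cap B_{(l,s)}=\{s\}$, so Lemma \ref{lem:cut} applies. Let $y=\sum_{l,s}x_{l,s}g_{l,s}$. Each sender can compute the coordinates of $y$ that it owns, and it transmits them. Receiver $(l,s)$ computes $\langle y,d_{l,s}\rangle=\sum_{s'}x_{l,s'}$ and subtracts its side information.
\end{IEEEproof}

The first application generalizes the example in Section \ref{sec:intro}.

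\begin{proposition}\label{prop:one}
For every $L\ge1$, there is a disjoint union $\I$ of $L$ cliques on $2L$ senders with
\[
\beta(\I)=\beta(\I_1)=\dots=\beta(\I_L)=2L.
\]
The rate $\beta(\I)$ is attained by a scalar linear code.
\end{proposition}
\begin{IEEEproof}
The senders are $(j,b)$ with $j\in Z[L]$ and $b\in\{0,1\}$, and each owns one coordinate. We call $(j,0),(j,1)$ the $j$th pair. Put $u_L=\sum_je_{(j,0)}$ and $u_l=u_L-e_{(l,0)}+e_{(l,1)}$ for $l<L$. Together with the all-one vector $\mathbf 1$, these vectors are linearly independent, as is seen from coordinate $(L,1)$ and then from the coordinates $(l,1)$. Choose $z_l$ with $\langle u_l,z_l\rangle=1$ that is orthogonal to $\mathbf 1$ and to all $u_{l'}$, $l'\ne l$.

For $s=(j,b)$, let $g_{l,s}$ be whichever of $u_l$ and $u_l-\mathbf 1$ is nonzero at $s$. It has exactly one nonzero entry in each pair, and these entries are equal. So, with $p_j=e_{(j,0)}+e_{(j,1)}$, all these vectors are orthogonal to all differences $p_{j'}-p_j$. Put
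\[
d_{l,s}=z_l+\sum_{j'\ne j}\alpha_{j'}(p_{j'}-p_j),
\]
where $\alpha_{j'}$ is chosen to make $d_{l,s}$ vanish at the nonzero position of $g_{l,s}$ in pair $j'$. This is an $(L,2L,Z[2L])$-system. Apply Lemma \ref{lem:system}, and note that $\beta(\I)\ge\beta(\I_l)$ because the messages of the other components can be fixed.
\end{IEEEproof}

Proposition \ref{prop:one} gives gain $k/2$. To approach $k-1$, we start from one clique with a long code and a small set $\Gamma$. We then let many cliques share this code.

\begin{lemma}\label{lem:base}
If $\Gamma\subseteq Z[k]$ has size $2\lceil\log_2k\rceil$, there is a $(1,k^2,\Gamma)$-system.
\end{lemma}
\begin{IEEEproof}
Split $\Gamma$ into pairs, and choose $k$ distinct sets $P_1,\dots,P_k\subseteq\Gamma$, each containing exactly one element of every pair. The coordinates are $(s,s')\in Z[k]^2$. The owner of $(s,s)$ is $s$. For $s\ne s'$, the owner of $(s,s')$ is any element of $P_s\setminus P_{s'}$. Let $g_{1,s}$ be the indicator of row $s$, and let $d_{1,s}$ be the indicator of column $s$. A row meets a column exactly once, which gives 1). Conditions 2) and 3) follow from
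\[
\own(g_{1,s})\subseteq P_s\cup\{s\},\qquad \own(d_{1,s})\subseteq(\Gamma\setminus P_s)\cup\{s\}.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:extend}
Suppose that an $(L,N,\Gamma)$-system exists and that $\Delta\subseteq Z[k]\setminus\Gamma$ is nonempty. Then there is an $(L|\Delta|,\,N+L|\Delta|,\,\Gamma\cup\Delta)$-system.
\end{lemma}
\begin{IEEEproof}
For each $(l,h)\in Z[L]\times\Delta$, add a coordinate $(l,h)$ owned by $h$. Extend the old vectors by zeros, and define
\[
g_{(l,h),s}=g_{l,s}-\sum_{h'\in\Delta\setminus\{h\}}e_{(l,h')},\qquad
d_{(l,h),s}=d_{l,s}+e_{(l,h)}.
\]
Consider $\langle g_{(l,h),s},d_{(l',h'),s'}\rangle$. It is $0$ if $l\ne l'$. If $l=l'$, the old coordinates contribute $1$, and the new ones contribute $-1$ for $h\ne h'$ and $0$ for $h=h'$. This proves 1), and 3) is immediate.

For 2), consider a sender $r\ne s$. If $r\notin\Delta$, it owns no new coordinate, and the old condition 2) applies. If $r\in\Delta$, the old condition 3) shows that it owns no nonzero coordinate of $g_{l,s}$ or $d_{l,s}$. Hence $r\in\own(g_{(l,h),s})$ only if $r\ne h$, and $r\in\own(d_{(l,h),s})$ only if $r=h$.
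\end{IEEEproof}

\begin{theorem}\label{th:main}
For all sufficiently large $k$, there is a cellular network with $k$ senders and $O(k^{9/2})$ receivers that is a disjoint union of cliques and has the following properties. Uncoded transmission is optimal for each clique among all codes, and
\[
\gamma,\ \gamma_{\rm lin}\ \ge\ k-1-O(k^{-1/2}).
\]
The bound is achieved by a scalar linear joint code with coefficients in $\{0,1,-1\}$.
\end{theorem}
\begin{IEEEproof}
Let $a=\lceil\sqrt k\rceil$ and $b=k-2\lceil\log_2k\rceil-5a$, so that $b=k-O(\sqrt k)$ is positive. Start with Lemma \ref{lem:base}. Apply Lemma \ref{lem:extend} five times with $|\Delta|=a$, and once more with the remaining $b$ senders. The resulting system has $L=a^5b$ and
\[
N=k^2+a+a^2+a^3+a^4+a^5+a^5b\le3a^4+a^5+a^5b.
\]
Thus $N/L\le1+(1+3/a)/b$. By Lemma \ref{lem:system}, both gains are at least
\[
\frac{kL}{N}\ge k-\frac kb\Big(1+\frac3a\Big)=k-1-O(k^{-1/2}).
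\]
The number of receivers is $kL=O(k^{9/2})$.
\end{IEEEproof}

\subsection{Upper Bounds on the Gain}

We call $\mathcal G$ \emph{perfect} if side information is symmetric and the resulting undirected graph is perfect. Every induced subgraph of such a graph can be partitioned into as many cliques as its independence number \cite{Lovasz}. A disjoint union of cliques is perfect. Part 1) below adapts the single-sender covering and additivity arguments of \cite{AHLSW,BKL}.

\begin{theorem}\label{th:upper}
Every disjoint union in a cellular network with $k$ senders satisfies the following.
\begin{enumerate}
\item $\gamma\le k$ and $\gamma_{\rm lin}\le k$.
\item If $\mathcal G$ is perfect, both gains are at most $k-1+1/k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Fix a code for the union, with block length $t$ and codelength $N$.

For 1), assign each receiver $i$ to a sender in $A_i\cap B_i$. Let $\Omega$ be a largest set of message tuples having the same codeword. Let $\Omega_l$ be its projection onto the $n_l$ messages of $\I_l$, and let $\mu_l$ be the density of $\Omega_l$ in $\F^{tn_l}$. Since $\Omega\subseteq\prod_l\Omega_l$, we have $\prod_l\mu_l\ge q^{-N}$. For $i\in\I_l$, two tuples of $\Omega_l$ that agree on $\mathcal X_i$ also agree on $i$. This follows by lifting them to $\Omega$ and applying the decoder of $i$. The same property holds for every translate of the Cartesian power $\Omega_l^r$.

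By choosing translates at random and using the union bound, $\F^{rtn_l}$ can be covered by at most $1+\mu_l^{-r}rtn_l\ln q$ translates of $\Omega_l^r$. At block length $rt$, sender $s$ forms the message tuple of $\I_l$ in which the messages of receivers not assigned to $s$ are replaced by zero. It transmits the index of a translate containing this tuple. Every receiver assigned to $s$ can then decode. Letting $r\to\infty$ gives $\beta(\I_l)\le(k/t)\log_q(1/\mu_l)$, and hence $\sum_l\beta(\I_l)\le kN/t$.

If the joint code is linear, sender $s$ can instead transmit $\sum_jF_jx_j\in E_l$, where $j$ ranges over the receivers of $\I_l$ assigned to $s$. These separate codes are linear, with total codelength $k\sum_l\dim E_l\le kN$.

For 2), choose a sender $h$ with $N_h\ge N/k$. Assign to $h$ every receiver $i$ with $h\in A_i\cap B_i$, and assign each other receiver to any sender in $A_i\cap B_i$. Let $\alpha_s$ be the independence number of the subgraph induced by the receivers assigned to $s$. Partition this subgraph into $\alpha_s$ cliques, and let $s$ transmit the sum of the messages in each. Every such clique lies in one component, so
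\[
\sum_l\beta(\I_l)\le\sum_l\lambda(\I_l)\le\sum_s\alpha_s.
\]

Let $J$ be an independent set of $\alpha_s$ receivers assigned to $s$, and set all messages outside $J$ to zero. The side information of the receivers in $J$ is then constant, so the codeword determines all their messages. Thus $t\alpha_s\le N$.

For $s\ne h$, the sub-codewords of the senders other than $h$ already suffice. They first determine $x_i$ for all $i\in J$ with $h\notin B_i$. Every remaining $i\in J$ has $h\notin A_i$, so all messages stored at $h$ are now known. This determines the sub-codeword of $h$, and therefore the remaining messages. Hence $t\alpha_s\le N-N_h$ for $s\ne h$, and
\[
t\sum_s\alpha_s\le N+(k-1)\Big(1-\frac1k\Big)N=\Big(k-1+\frac1k\Big)N.
\]
Taking the infimum over all joint codes, or over linear ones, completes the proof.
\end{IEEEproof}

Theorems \ref{th:main} and \ref{th:upper} together give the following answer to our question.

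\begin{cor}
In cellular networks with $k$ senders, the worst-case gain and the worst-case linear gain lie between $k-1-O(k^{-1/2})$ and $k$. For perfect side information graphs, both equal $k-1+o(1)$.
\end{cor}

\section{Conclusions}\label{sec:concl}

In this paper, index coding problems with no common messages or side information were shown to help each other through their senders. In a cellular network with $k$ senders, the worst-case gain was determined to within an additive $1+o(1)$ for arbitrary codes, and to within $o(1)$ for perfect side information graphs. For linear codes, removing the restriction on either coverage or storage lowers it to $\Theta(k/\log k)$, and two senders give no gain.

Two questions remain. We do not know whether general side information graphs allow a gain larger than $k-1+o(1)$. Also, Theorem \ref{th:separate} and Proposition \ref{prop:two} are proved only for linear codes, and we do not know whether they extend to nonlinear codes.

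\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{OHL} L. Ong, C. K. Ho, and F. Lim, ``The single-uniprior index-coding problem: The single-sender case and the multi-sender extension,'' arXiv:1412.1520.
\bibitem{LOJ} M. Li, L. Ong, and S. J. Johnson, ``Cooperative multi-sender index coding,'' arXiv:1701.03877.
\bibitem{LSAK} Y. Liu, P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, ``Capacity theorems for distributed index coding,'' arXiv:1801.09063.
\bibitem{TOJL} C. Thapa, L. Ong, S. J. Johnson, and M. Li, ``Structural characteristics of two-sender index coding,'' arXiv:1711.08150.
\bibitem{KN} J.-W. Kim and J.-S. No, ``Linear index coding with multiple senders and extension to a cellular network,'' arXiv:1901.07136.
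\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379.
\bibitem{AHLSW} N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, ``Broadcasting with side information,'' arXiv:0806.3246.
\bibitem{MR} R. Meng and A. Ramamoorthy, ``Precoding-based protocols for entanglement assisted linear computation over a quantum many-to-one network,'' arXiv:2607.13756.
\bibitem{KT} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. ACM STOC}, 2000.
\bibitem{CS} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol. 4, 1989.
\bibitem{FVY} A. Fazeli, A. Vardy, and E. Yaakobi, ``Codes for distributed PIR with low storage overhead,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{BE} S. R. Blackburn and T. Etzion, ``PIR array codes with optimal virtual server rate,'' arXiv:1607.00235.
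\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{MKR} P. N. Muralidhar, D. Katyal, and B. S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.
\bibitem{CSS} A. R. Calderbank and P. W. Shor, ``Good quantum error-correcting codes exist,'' \emph{Phys. Rev. A}, vol. 54, 1996.
\bibitem{Riis} S. Riis, ``Reversible and irreversible information networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 11, 2007.
\bibitem{Lovasz} L. Lov\'asz, ``Normal hypergraphs and the perfect graph conjecture,'' \emph{Discrete Math.}, vol. 2, 1972.
\end{thebibliography}

\end{document}
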